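\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,mdframed,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newmdtheoremenv{fthm}[thm]{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mlin}{m_{\mathrm{lin}}}
\newcommand{\meq}{m_{\mathrm{eq}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
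\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\imm}{imm}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{Parameter Counts for Converse Passivity and Small-Gain Theorems in Finite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conic sector condition on a plant is necessary for robust boundedness if the uncertainty class is rich enough. We ask how many parameters this takes when the signal space is $\R^d$ or $\C^d$, the parameters enter linearly, and one class must serve all plants. For passivity and linear uncertainties, the answer is exactly $d$ over $\R$ and $2d-1$ over $\C$. For small gain and linear uncertainties, $O(d)$ parameters suffice, but asymptotically at least twice as many are needed as for passivity. For small gain and continuous odd uncertainties on $\R^d$, the answer is $d$ if $d\in\{1,2,4,8\}$ and otherwise one plus the immersion dimension of real projective $(d-1)$-space. The complex small-gain bound comes from a rigidity theorem: a complex space of $d\times d$ matrices in which every element of rank at most two has its two largest singular values equal has codimension at least $4d-O(\sqrt d)$.
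\end{abstract}

\section{Introduction}

Conic sector conditions have been a basic tool of feedback analysis since the work of Zames~\cite{zames}. They apply to the loop
\begin{equation}\label{eq:loop}
e_1=u_1+y_2,\qquad e_2=u_2+y_1,\qquad y_1=Ge_1,\qquad y_2=\Phi e_2,
\end{equation}
where the plant $G$ is known and $\Phi$ ranges over an uncertainty class $\cC$. The passivity and small-gain theorems are the most familiar examples.

Cyrus and Lessard~\cite{cyrus} gave a version of these results in which $G$ and $\Phi$ are arbitrary relations on a semi-inner product space. A Hermitian $2\times2$ matrix $M$ defines the sector
\[
\cK_M=\bigl\{(x,y): M_{11}\norm{x}^2+2\re(M_{12}\ip{x}{y})+M_{22}\norm{y}^2\ge0\bigr\}.
\]
Call $\Phi$ \emph{admissible} if its graph lies in $\cK_M$. Their theorem compares three statements.
\begin{enumerate}[(i)]
\item For some Hermitian $N$ with $M+N\prec0$, every pair $(G\xi,\xi)$ lies in $\cK_N$.
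\item For some $\gamma>0$, the first three equations of~\eqref{eq:loop} and $(e_2,y_2)\in\cK_M$ imply $\norm{y}\le\gamma\norm{u}$.
\item For some $\gamma>0$ and all admissible $\Phi\in\cC$, the equations~\eqref{eq:loop} imply $\norm{y}\le\gamma\norm{u}$.
\end{enumerate}
They prove (i)$\iff$(ii)$\implies$(iii), and they call $(G,\cC)$ \emph{interpolable} if also (iii)$\implies$(ii). Interpolability thus says that the sector test (i) is not conservative. They show that it holds for every $G$ when $\cC$ consists of all linear relations.

On a space of dimension $d$, even the linear maps have $d^2$ parameters. Uncertainty models are often much smaller, and take the form
\begin{equation}\label{eq:family}
\Phi=\delta_1\Phi_1+\dots+\delta_m\Phi_m
\end{equation}
with known maps $\Phi_j$ and unknown scalars $\delta_j$. How small can $m$ be if the sector test is to remain exact for every plant? One might expect the same answer for passivity and small gain, since a loop transformation turns one theorem into the other. We show that the answers differ.

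\paragraph{Main contribution:}
Theorem~\ref{thm:main} in Section~\ref{sec:results} establishes the counts in Table~\ref{tab}. For linear uncertainties over either field, small gain needs asymptotically at least twice as many parameters as passivity. Over $\R$ the obstruction is topological. Over $\C$ the corresponding topological bound is only $2d-1$, and the factor of two comes from a rigidity theorem for spaces of matrices (Theorem~\ref{thm:rigid}). In Section~\ref{sec:mu}, we apply the results to the structured singular value. For linear uncertainties in a bounded sector, we determine the order of growth but not the leading constant.

\begin{table}[t]
\centering
\caption{Least number of parameters in~\eqref{eq:family} that makes the sector test exact for all plants on $\F^d$. Parameters take values in $\F$, and intervals give lower and upper bounds. Equivariant maps are continuous and commute with unimodular scalars; over $\R$ they are the continuous odd maps. The entry marked $\dagger$ is replaced by $d$ when $d\in\{1,2,4,8\}$.}\label{tab}
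\smallskip
\renewcommand{\arraystretch}{1.2}
\small
\begin{tabular}{llcc}
\toprule
\textbf{Sector} & \textbf{Maps} $\Phi_j$ & $\F=\R$ & $\F=\C$\\
\midrule
half-plane (passivity) & linear & $d$ & $2d-1$\\
exterior of a disk & linear & $[d,\ 2d]$ & $[2d-1,\ 2d]$\\
disk (small gain) & equivariant & $1+\imm(\RP^{d-1})\ {}^\dagger$ & $2d-1$\\
disk (small gain) & linear & $[2d-O(\log d),\ 16d+2]$ & $[4d-O(\sqrt d),\ 32d+2]$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Converse theorems.}
The converse results in \cite[Thm.~9.1]{zhou} and \cite{khong18,khong21} allow full-block uncertainties. The closest work that we know on smaller classes is that of Pal and Tomar~\cite{pal}. They show that the structured singular value of a complex matrix space equals the spectral norm exactly when the norm-one elements of the space carry any unit vector to any other, and they exhibit proper subspaces with this property. Norm-preserving interpolation by symmetric matrices, which have $d(d+1)/2$ parameters, is also used in structured perturbation theory~\cite{rump}. We have not found earlier work that determines the order of the least possible dimension or compares different sectors.

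\paragraph{Transitive spaces and projective spaces.}
Dropping the norm constraint gives the notion of a \emph{transitive} matrix space. Over $\C$, its least dimension is $2d-1$~\cite{azoff,dmr}. Over $\R$, transitive spaces are nonsingular bilinear maps, whose relation to immersions of projective spaces is classical~\cite{agj}. Our lower bound for odd maps uses the same bundle argument. The number we obtain also appears in motion planning, as the topological complexity of $\RP^{d-1}$~\cite{fty}.

\paragraph{Low-rank recovery.}
For linear uncertainties in a disk, our question is dual to a non-strict form of the null space property for nuclear norm minimization. It is known that $O(d)$ random measurements give the strict form~\cite{candes,oymak}. Our upper bounds $16d+2$ and $32d+2$ are an application of that argument. Over $\C$, the strict form needs at least $4d-4$ measurements, because it excludes rank-two matrices from the null space~\cite{dmr,xu}. The non-strict form allows such matrices, and the bound $4d-4$ can fail for it (Remark~\ref{rem:sharp}). Dimension counting then gives only $2d-1$, which Theorem~\ref{thm:rigid} raises to $4d-O(\sqrt d)$.

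\subsection{Notation}

\paragraph{Preliminaries.}
The field $\F$ is $\R$ or $\C$, and signals lie in $\F^d$ with $\ip{x}{y}=x^*y$. A matrix $X$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, spectral norm $\norm{X}=\sigma_1$, and nuclear norm $\norm{X}_*=\sum_j\sigma_j$. Orthogonal complements of matrix spaces refer to the trace inner product. The least $n$ such that $\RP^{d-1}$ immerses in $\R^n$ is $\imm(\RP^{d-1})$.

\paragraph{Families.}
A \emph{family} $\cC$ is a finite-dimensional $\F$-vector space of continuous maps $\F^d\to\F^d$. It is \emph{linear} if its members are matrices. It is \emph{equivariant} if its members satisfy $\Phi(\alpha x)=\alpha\Phi(x)$ for all $\alpha\in\F$ with $|\alpha|=1$.

\paragraph{Sectors.}
We always assume that $M$ is indefinite. A substitution $y\mapsto\lambda y+cx$ with $\lambda\ne0$ brings $\cK_M$ to one of the \emph{normal forms}
\[
\norm{y}\le\norm{x}\quad(M_{22}<0),\qquad
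\re\ip{x}{y}\ge0\quad(M_{22}=0),\qquad
\norm{y}\ge\norm{x}\quad(M_{22}>0).
\]
The corresponding map $\Phi\mapsto\lambda\Phi+cI$ preserves every family that contains $I$. For such families it is enough to treat the normal forms.

\section{Results for finite-dimensional spaces}\label{sec:results}

\begin{defn}
A family $\cC$ is \emph{universal} for $M$ if $(G,\cC)$ is interpolable for every relation $G$ on $\F^d$. The least dimension of a universal linear family is $\mlin$, and that of a universal equivariant family is $\meq$.
\end{defn}

\begin{fthm}\label{thm:main}
Let $d\ge1$ and let $M=M^*\in\F^{2\times2}$ be indefinite.
\begin{enumerate}[(a)]
\item If $M_{22}=0$, then $\mlin=d$ over $\R$ and $\mlin=2d-1$ over $\C$. If $M_{22}>0$, these numbers are lower bounds and $\mlin\le2d$.
\item If $M_{22}<0$, then $\meq=2d-1$ over $\C$. Over $\R$,
\[
\meq=\begin{cases}d&\text{if }d\in\{1,2,4,8\},\\ 1+\imm(\RP^{d-1})&\text{otherwise.}\end{cases}
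\]
\item If $M_{22}<0$, then
\begin{align*}
\meq&\le\mlin\le16d+2&&\text{over }\R,\\
\max\bigl\{2d-1,\ 4d-4-8\sqrt{2d}\bigr\}&\le\mlin\le32d+2&&\text{over }\C.
\end{align*}
Over $\R$, we have $\mlin=d$ if and only if $d\in\{1,2,4,8\}$.
\end{enumerate}
\end{fthm}

The real count in (b) equals $2d-2$ when $d=2^j+1$ with $j\ge1$~\cite[\S4]{milnor}. For general $d$, Davis~\cite{davis} proved that $\RP^{2(j+\alpha(j)-1)}$ does not immerse in $\R^{4j-2\alpha(j)}$, where $\alpha(j)$ is the number of ones in the binary expansion of $j$. For large $d$, the choice $j=\lfloor(d-1)/2\rfloor-\lceil\log_2d\rceil$ gives $\meq\ge2d-O(\log d)$. Comparing (a) and (c) now yields the following.

\begin{cor}
Over either field, the value of $\mlin$ for small gain is at least $2-o(1)$ times its value for passivity as $d\to\infty$.
\end{cor}

\begin{rem}
There is no conflict with the loop transformation. It acts on $\Phi$ by a Cayley transform, which does not preserve the form~\eqref{eq:family}.
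\end{rem}

\begin{rem}
Equivariance matters in (b). The maps $x\mapsto\norm{x}\delta$ with $\delta\in\F^d$ form a family of dimension $d$, and Lemma~\ref{lem:dense} shows that it is universal for small gain.
\end{rem}

\subsection{A geometric test for universality}

We first remove the plant from the problem.

\begin{lem}[density]\label{lem:dense}
Let $\Gamma\subseteq\cK_M$ be the union of the graphs of the admissible members of a family $\cC$. Then $\cC$ is universal if and only if $\Gamma$ is dense in $\cK_M$. If $M_{22}<0$, this is equivalent to $\Gamma=\cK_M$.
\end{lem}

\begin{proof}
Suppose $\Gamma$ is dense and (iii) holds. Take signals as in (ii), and choose $(e_2^n,y_2^n)\in\Gamma$ converging to $(e_2,y_2)$. Keep $e_1$ and $y_1$, and put $u_1^n=e_1-y_2^n$ and $u_2^n=e_2^n-y_1$. These signals solve~\eqref{eq:loop} for an admissible member of $\cC$, so they obey the bound in (iii). Passing to the limit gives (ii) with the same $\gamma$.

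Suppose $\Gamma$ is not dense. Since $\cK_M$ is a nonzero cone, some nonzero $v=(v_1,v_2)\in\cK_M$ is at distance at least $\varepsilon>0$ from all points of $\Gamma$. Take $G=\{(v_2,v_1)\}$. Then (ii) fails for $(e_2,y_2)=v$ and $u=0$. On the other hand, any solution of~\eqref{eq:loop} with admissible $\Phi\in\cC$ satisfies $\norm{u}=\norm{(e_2,y_2)-v}\ge\varepsilon$. Hence $\norm{y}\le\norm{v}+\norm{u}\le(1+\norm{v}/\varepsilon)\norm{u}$, and (iii) holds.

Finally, let $M_{22}<0$. The members of $\cC$ with finite gain $\sup_{x\ne0}\norm{\Phi x}/\norm{x}$ form a finite-dimensional space on which the gain is a norm. The admissible members form a closed and bounded subset, which is therefore compact. Since each member is continuous, $\Gamma$ is closed.
\end{proof}

\subsection{Unbounded sectors: proof of Theorem~\ref{thm:main}(a)}

Because $M$ is indefinite, the interior of $\cK_M$ is dense in $\cK_M$. So it is enough to interpolate or approximate generic pairs. Split vectors as $x=(x_0,x')\in\F\times\F^{d-1}$.

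\paragraph{Upper bound for $M_{22}=0$.}
Consider the matrices
\[
\Phi=\bmat{a&v^*\\-v&aI},\qquad a\in\F,\quad v\in\F^{d-1}.
\]
Their span contains $I$ and has dimension $d$ over $\R$ and $2d-1$ over $\C$. Since $\Phi+\Phi^*=2\re(a)I$, they are admissible for the normal form when $\re a\ge0$. If $x_0\ne0$, the equation $\Phi x=y$ is equivalent to
\[
v=\frac{ax'-y'}{x_0},\qquad a|x_0|^2+\bar a\norm{x'}^2=\bar x_0y_0+\ip{y'}{x'}.
\]
The real part of the second equation gives $\re a=\re\ip{x}{y}/\norm{x}^2$, which is nonnegative on the sector. Over $\C$, the imaginary part determines $\im a$ provided that $|x_0|\ne\norm{x'}$. Thus $\Gamma$ is dense.

\paragraph{Upper bound for $M_{22}>0$.}
Take the matrices whose lower right block is a multiple of $I$. This family contains $I$ and has dimension at most $2d$. Let $\norm{y}>\norm{x}$ and $x_0y_0\ne0$, and put $\Psi=xy^*/\norm{y}^2+\varepsilon\diag(0,I)$. For small $\varepsilon>0$ we have $\norm{\Psi}\le1$. The upper left entry of $\Psi$ is nonzero and its Schur complement is $\varepsilon I$. So $\Psi^{-1}$ is an admissible member of the family. Its graph contains $(\Psi y,y)$, which tends to $(x,y)$ as $\varepsilon\to0$.

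\paragraph{Lower bounds.}
Let $\cC$ be a universal linear family of dimension $m$. The set $\Gamma$ lies in the image of the polynomial map $(\Phi,x)\mapsto(x,\Phi x)$. If $m<d$, this image lies in a proper algebraic subset of $\F^{2d}$, which contradicts density. So $m\ge d$.

Now let $\F=\C$ and write $M=P^*\diag(1,-1)P$. In the coordinates $(a,b)=P(x,y)$, the sector is $\norm{b}\le\norm{a}$, and the graph of an admissible $\Phi$ is the graph of the contraction
\[
S(\Phi)=(P_{21}I+P_{22}\Phi)(P_{11}I+P_{12}\Phi)^{-1}.
\]
The inverse exists because $a=0$ forces $b=0$, and hence $x=0$. Let $R$ be the Zariski closure of the image of this rational map on $\cC$, so that $\dim R\le m$. By density and compactness, for any unit vectors $a,b$ there is a contraction $S\in R$ with $Sa=b$. Such a contraction also satisfies $b^*S=a^*$.

The variety of triples $(S,a,\eta)\in R\times\C^d\times\C^{1\times d}$ with $\eta Sa=1$ has dimension at most $m+2d-1$. Its image under $(S,a,\eta)\mapsto(a,Sa,\eta S,\eta)$ contains $(a,b,a^*,b^*)$ for all unit vectors $a,b$. These points form a totally real manifold of real dimension $4d-2$, so any complex variety containing them has complex dimension at least $4d-2$. Therefore $m\ge2d-1$.\qed

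\subsection{Equivariant families: proof of Theorem~\ref{thm:main}(b)}

The preceding constructions miss some pairs, and their parameters can blow up as those pairs are approached. In a bounded sector, Lemma~\ref{lem:dense} requires every pair to be interpolated. This is the source of the topological obstruction.

\paragraph{Lower bounds.}
Let $\cC$ be a universal equivariant family of dimension $m$. For each unit vector $x$, the space $\{\Phi x:\Phi\in\cC\}$ contains a ball, so it equals $\F^d$. Let $L$ be the tautological line bundle on the projective space of $\F^d$. By equivariance, the values of $\Phi$ on the unit vectors of a line extend to a linear map from that line to $\F^d$. This gives a surjective bundle map from the trivial bundle $\underline{\F}^m$ to $(L^*)^{\oplus d}$. If $E$ is its kernel, then
\[
(L^*)^{\oplus d}\oplus E\cong\underline{\F}^m,\qquad \operatorname{rank}E=m-d.
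\]
Over $\C$, the total Chern class of $E$ is $(1+h)^{-d}$, where $h=c_1(L^*)$. The coefficient of $h^{d-1}$ is $\pm\binom{2d-2}{d-1}\ne0$, so $m-d\ge d-1$.

Over $\R$, we have $(L^*)^{\oplus d}\cong T\RP^{d-1}\oplus\underline{\R}$~\cite[\S4]{milnor}. If $m=d$, then $\RP^{d-1}$ is stably parallelizable, which happens only for $d\in\{1,2,4,8\}$~\cite{adams}. If $m>d$, then $T\RP^{d-1}\oplus E$ is stably trivial and its rank exceeds the dimension of the base, so it is trivial. Hirsch's theorem~\cite{hirsch} says that a manifold immerses in a Euclidean space of higher dimension $n$ whenever its tangent bundle embeds in $\underline{\R}^n$. Hence $m-1\ge\imm(\RP^{d-1})$.

\paragraph{Upper bounds.}
If $\F=\R$ and $d\in\{1,2,4,8\}$, take the left multiplications $x\mapsto\delta x$ in the reals, complex numbers, quaternions, or octonions. This linear family contains $I$. It is universal because $\norm{\delta x}=\norm{\delta}\norm{x}$ and $\delta x=y$ is solvable for $x\ne0$.

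For the other cases, suppose we have a continuous $d\times n$ matrix $T(x)$ on the unit sphere, with range $x^\perp$ and with $T(\alpha x)=\alpha T(x)$ for $|\alpha|=1$. For $\delta\in\F^{n+1}$, put $\Phi_\delta(0)=0$ and
\[
A(x)=\bigl(xx^*+T(x)T(x)^*\bigr)^{-1/2}\bmat{x&T(x)},\qquad
\Phi_\delta(x)=\norm{x}\,A\bigl(x/\norm{x}\bigr)\delta.
\]
This family is equivariant, and it contains $I$ because the first column of $A(x)$ is $x$. Since $A(x)A(x)^*=I$, the gain of $\Phi_\delta$ is at most $\norm{\delta}$. If $\norm{y}\le\norm{x}=1$, then $\delta=A(x)^*y$ satisfies $\norm{\delta}\le1$ and $\Phi_\delta(x)=y$. By positive homogeneity, the family is universal.

It remains to supply $T$. Over $\R$, an immersion of $\RP^{d-1}$ in $\R^n$ lifts to an even map $f$ on the sphere. Let $T(x)$ be the adjoint of the injective map $Df(x):x^\perp\to\R^n$. Over $\C$, let $n=2d-2$ and $T(x)\delta=(I-xx^*)H(\delta)x$, where $H(\delta)$ is the general Toeplitz matrix with zero diagonal. The range is $x^\perp$ because the Toeplitz matrices are transitive~\cite[Ex.~1.5]{dmr}.\qed

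\subsection{Linear families in a disk: proof of Theorem~\ref{thm:main}(c)}

Here we pass to the orthogonal complement. The condition below is the non-strict form of the rank-one null space property, and we follow the argument of~\cite[Lem.~6]{oymak}.

\begin{lem}[null space test]\label{lem:nsp}
A linear family $\cC$ is universal for the sector $\norm{y}\le\norm{x}$ if and only if
\begin{equation}\label{eq:nsp}
\sigma_1(X)\le\sigma_2(X)+\dots+\sigma_d(X)\qquad\text{for all }X\in\cC^\perp.
\end{equation}
For any other sector with $M_{22}<0$, condition~\eqref{eq:nsp} is necessary for universality of $\cC$ and sufficient for universality of $\cC+\F I$.
\end{lem}

\begin{proof}
For unit vectors $x,y$, duality of the spectral and nuclear norms gives
\[
\max\{\re y^*\Phi x:\Phi\in\cC,\ \norm{\Phi}\le1\}=\min_{X\in\cC^\perp}\norm{yx^*-X}_*.
\]
The left side is at most $1$, with equality exactly when a contraction in $\cC$ maps $x$ to $y$. If~\eqref{eq:nsp} holds, Mirsky's inequality (see \cite[Lem.~2]{oymak}) gives $\norm{yx^*-X}_*\ge|1-\sigma_1(X)|+\sum_{j\ge2}\sigma_j(X)\ge1$. If~\eqref{eq:nsp} fails for $X$, scale so that $\sigma_1(X)=1$ and let $yx^*$ be the leading term of its singular value decomposition. Then $\norm{yx^*-X}_*<1$. The first claim now follows from Lemma~\ref{lem:dense}.

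A general sector with $M_{22}<0$ has the form $\norm{y-cx}\le\rho\norm{x}$. If $\cC$ is universal for it, then for unit $x,y$ there are admissible $\Phi_\pm\in\cC$ with $\Phi_\pm x=cx\pm\rho y$. So $(\Phi_+-\Phi_-)/(2\rho)$ is a contraction in $\cC$ that maps $x$ to $y$, and~\eqref{eq:nsp} holds. Sufficiency follows by passing to the normal form.
\end{proof}

\paragraph{Upper bounds.}
Let $\beta=\dim_\R\F$ and regard $\F^{d\times d}$ as a real Euclidean space. Let $\Sigma$ be the set of its unit vectors $X$ with $\norm{X}_*\le2\sigma_1(X)$. A standard Gaussian vector $H$ in this space satisfies $\mathbb{E}\norm{H}\le2\sqrt{\beta d}$~\cite[\S6.2]{aubrun}, so
\[
w:=\mathbb{E}\sup_{X\in\Sigma}\re\operatorname{tr}(H^*X)\le2\,\mathbb{E}\norm{H}\le4\sqrt{\beta d}.
\]
Gordon's theorem~\cite{gordon} says that a standard Gaussian map $\mathcal{A}$ into $\R^k$ satisfies $\mathbb{E}\min_{X\in\Sigma}\norm{\mathcal{A}X}\ge k/\sqrt{k+1}-w$. This is positive for $k=16\beta d+1$. Hence some real subspace $\cW_0$ of real codimension at most $k$ misses $\Sigma$. Put $\cW=\cW_0$ over $\R$ and $\cW=\cW_0\cap i\cW_0$ over $\C$. Then $\cC=\cW^\perp$ has dimension at most $k$ over $\F$ and satisfies~\eqref{eq:nsp}. Adjoining $I$ gives $\mlin\le16\beta d+2$.

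\paragraph{Lower bounds.}
Linear families are equivariant, so $\mlin\ge\meq$. Over $\R$, we saw that $\meq>d$ unless $d\in\{1,2,4,8\}$, and that linear families attain $d$ in those four cases. Over $\C$, condition~\eqref{eq:nsp} forces $\sigma_1=\sigma_2$ for every matrix of rank at most two in $\cC^\perp$. The next theorem therefore completes the proof, the case $d=1$ being trivial.

\begin{thm}[rank-two rigidity]\label{thm:rigid}
Let $d\ge2$ and let $\cW\subseteq\C^{d\times d}$ be a complex subspace. If $\sigma_1(X)=\sigma_2(X)$ for every $X\in\cW$ of rank at most two, then
\[
\operatorname{codim}\cW\ge4d-4-8\sqrt{2d}.
\]
\end{thm}

\begin{proof}
Equality of the singular values constrains the curvature of the row and column bundles along the rank-two locus of $\cW$. This makes a certain Chern form vanish there, although its integral is nonzero when the codimension is small. The details are in Appendix~\ref{app}.
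\end{proof}

\begin{rem}\label{rem:sharp}
Theorem~\ref{thm:rigid} is sharp up to the term $8\sqrt{2d}$, since there are subspaces of codimension $4d-4$ with no nonzero element of rank at most two~\cite[Thm.~1.2]{dmr}. Some correction to $4d-4$ is needed. The skew-symmetric matrices have paired singular values, so they satisfy the inequality in~\eqref{eq:nsp}, and for $d=4$ their codimension is $10<12$.
\end{rem}

\section{Specialization to the structured singular value}\label{sec:mu}

The complex case is the one that arises in frequency-domain analysis, where a plant at a fixed frequency is a matrix $G\in\C^{d\times d}$. Its structured singular value with respect to a complex matrix space $\cC$ is
\[
\mu_\cC(G)=\bigl(\min\{\norm{\Phi}:\Phi\in\cC,\ \det(I-G\Phi)=0\}\bigr)^{-1},
\]
with the value $0$ if there is no such $\Phi$. We always have $\mu_\cC(G)\le\norm{G}$, and a strict inequality means that the structure improves on the small-gain margin.

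\begin{cor}\label{cor:mu}
The least dimension of a complex subspace $\cC\subseteq\C^{d\times d}$ such that $\mu_\cC(G)=\norm{G}$ for all $G\in\C^{d\times d}$ lies between $\max\{2d-1,\,4d-4-8\sqrt{2d}\}$ and $32d+1$.
\end{cor}

\begin{proof}
By~\cite[Thm.~3.1]{pal}, equality holds for all $G$ if and only if, for all unit vectors $x,y$, some $\Phi\in\cC$ of norm one maps $x$ to $y$. By Lemma~\ref{lem:dense}, this is universality for $\norm{y}\le\norm{x}$. Apply Theorem~\ref{thm:main}(c), noting that the construction does not need to adjoin $I$ for this sector.
\end{proof}

Thus a structure can use a vanishing fraction of the $d^2$ available parameters and still improve on the small-gain margin for no plant at all. In the other direction, every structure with fewer than $4d-4-8\sqrt{2d}$ parameters improves on it for some linear plant.

\section{Conclusion}

We counted the parameters that a linearly parameterized uncertainty on $\F^d$ needs in order to make a sector condition necessary for all plants. The counts are exact for linear uncertainties in a half-plane and for equivariant uncertainties in a disk. For linear uncertainties, a disk needs asymptotically at least twice as many parameters as a half-plane.

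The leading constant for linear uncertainties in a disk remains open. Our bounds leave the range from $2$ to $16$ over $\R$ and from $4$ to $32$ over $\C$. By Remark~\ref{rem:sharp}, a better constant in the complex lower bound would have to use~\eqref{eq:nsp} for matrices of rank three or more.

\appendix
\section{Proofs for rank-two rigidity}\label{app}

\subsection{The rank of a product}

The \emph{rank} of a polynomial in $(z,\bar w)$ is the rank of its coefficient matrix, with rows indexed by monomials in $z$ and columns by monomials in $\bar w$. Equivalently, it is the least number of terms in an expression $\sum_jf_j(z)\overline{g_j(w)}$.

\begin{lem}[product lemma]\label{lem:product}
If two forms $f,g$ that are bilinear in $(z,\bar w)$ both have rank at least $\ell$, then $fg$ has rank at least $\ell(\ell+2)/4$.
\end{lem}

\begin{proof}
Restrict $z$ and $w$ to generic subspaces of dimension $\ell$. Both forms become nondegenerate, and the rank of $fg$ does not increase. Choose bases in which $f=\sum_nz_n\bar w_n$ and $g=\sum_{i\le j}c_{ij}z_i\bar w_j$, with all $c_{ii}\ne0$. Order the quadratic monomials by the sum of their two indices. The coefficient matrix of $fg$ is then triangular, with diagonal entries $c_{ii}$ at $z_i^2\bar w_i^2$ and $c_{ii}+c_{jj}$ at $z_iz_j\bar w_i\bar w_j$ for $i<j$. Its rank is at least the number of nonzero diagonal entries.

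Split the indices into two groups, of sizes $\ell_1$ and $\ell_2$, according to whether $\arg c_{ii}\in[0,\pi)$. Within a group, $c_{ii}+c_{jj}\ne0$. So the rank is at least $\binom{\ell_1+1}{2}+\binom{\ell_2+1}{2}\ge\ell(\ell+2)/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

We use standard facts about Chern forms and integration over subvarieties~\cite{gh}, and about Segre classes~\cite{fulton}. The device of polarizing a metric identity and comparing ranks goes back to Calabi~\cite{calabi}.

\paragraph{Setup.}
Let $k$ be the largest integer with $k(k+2)\le8(d-2)$. Let $a$ be the least even integer greater than $k$, and let $2b$ be the least even integer greater than $3k$. Then $a\le2b$ and
\[
r:=a+2b\le4(k+1)\le8\sqrt{2d}.
\]
We show that $m:=\operatorname{codim}\cW$ is at least $4d-4-r$. The space $\cW$ contains no matrix of rank one, and the matrices of rank at most one form a cone of dimension $2d-1$. So $m\ge2d-1$, which proves the claim if $r\ge2d-3$. We may therefore assume
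\begin{equation}\label{eq:degrees}
r\le2d-4,\qquad\text{and hence}\qquad a\le d-2.
\end{equation}
Suppose the claim fails. After shrinking $\cW$, we may assume $m=4d-5-r$.

Let $U$ and $V$ be the two tautological bundles on $\Gr(2,d)\times\Gr(2,d)$, with the Hermitian metrics induced from $\C^d$. Identify $U\otimes V$ with the span of the matrices $xy^{\mathsf T}$ for $x\in U$ and $y\in V$. The bundle $\cP$ of lines in $U\otimes V$ is a smooth projective variety of dimension $4d-5=m+r$. Let $h$ be the hyperplane class pulled back under the natural map from $\cP$ to the projective space of $\C^{d\times d}$. Let $Z\subseteq\cP$ be the set of points whose line lies in $\cW$. Every point of $Z$ represents a matrix of rank two with equal nonzero singular values.

Using the Chern forms of the dual bundles, define closed forms on $\cP$ by
\[
\Lambda=c_1(U^*)-c_1(V^*),\qquad \Delta=c_1(U^*)^2-4c_2(U^*),\qquad \omega=\Lambda^a\wedge\Delta^b.
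\]
The form $\omega$ has type $(r,r)$. We will compute $\mathcal{I}=\int_\cP h^m\omega$ in two ways.

\paragraph{Step 1: a kernel identity on $Z$.}
Take a complex submanifold contained in $Z$, with local coordinates $z$ centered at an arbitrary point. Unitary changes of the two copies of $\C^d$ preserve $\omega$ and singular values. So we may represent the points of the submanifold by
\[
X(z)=\bmat{I\\A(z)}Q(z)\bmat{I\\B(z)}^{\mathsf T},\qquad A(0)=B(0)=0,\quad Q(0)=J:=\bmat{0&1\\-1&0}.
\]
Here $A,B,Q$ are holomorphic, and $A,B$ have size $(d-2)\times2$. Put
\[
K_A(z,w)=I+A(w)^*A(z),\qquad K_B(z,w)=I+B(w)^*B(z),
\]
and consider the $2\times2$ matrix
\begin{equation}\label{eq:scalar}
Q(w)^*K_A(z,w)\,Q(z)\,K_B(z,w)^{\mathsf T}.
\end{equation}
For $w=z$, its eigenvalues are the nonzero eigenvalues of $X(z)^*X(z)$, which are equal. It is also diagonalizable, being a product of two positive definite matrices. Hence it is scalar. The traceless part of~\eqref{eq:scalar} is holomorphic in $(z,\bar w)$ and vanishes for $w=z$, so~\eqref{eq:scalar} is scalar for all small $z,w$.

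Setting $w=0$ shows that $Q(z)$ is a scalar multiple of $J$. Every $2\times2$ matrix $K$ satisfies $J^{\mathsf T}KJ=\adj(K)^{\mathsf T}$. It follows that $K_B\adj(K_A)$ is scalar, that is,
\begin{equation}\label{eq:kernel}
K_B(z,w)=\nu(z,w)K_A(z,w),\qquad \nu(z,0)=\nu(0,w)=1,
\end{equation}
for a scalar function $\nu$ that is holomorphic in $(z,\bar w)$.

\paragraph{Step 2: $\omega$ vanishes on the submanifold.}
Write $f_{p,q}$ for the part of a power series $f$ of degree $p$ in $z$ and $q$ in $\bar w$. For orthogonal $\xi,\eta\in\C^2$, put
\[
g=\eta^*K_A\xi=(A(w)\eta)^*(A(z)\xi),\qquad \tilde g=\eta^*K_B\xi=(B(w)\eta)^*(B(z)\xi).
\]
All terms of $g$ and of $\nu-1$ have $p,q\ge1$. So~\eqref{eq:kernel} gives
\[
\nu_{1,1}\,g_{1,1}=\tilde g_{2,2}-g_{2,2}.
\]
Each term on the right has rank at most $d-2$. By Lemma~\ref{lem:product} and the choice of $k$, either $\nu_{1,1}$ has rank at most $k$, or $g_{1,1}$ has rank at most $k$ for every orthogonal pair $\xi,\eta$.

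The matrices $K_A(z,z)$ and $K_B(z,z)$ are the Gram matrices of holomorphic frames of $U$ and $V$, and they equal $I$ to first order at $0$. At that point, the total Chern forms of $U^*$ and $V^*$ are therefore $\det(I+\Omega)$ and $\det(I+\Omega+\tau I)$, where
\[
\Omega=\tfrac{i}{2\pi}\partial\bar\partial K_A(z,z)\big|_{z=0},\qquad
\tau=\tfrac{i}{2\pi}\partial\bar\partial\nu_{1,1}(z,z).
\]
Consequently $\Lambda=-2\tau$ and $\Delta=(\Omega_{11}-\Omega_{22})^2+4\Omega_{12}\Omega_{21}$.

A $(1,1)$-form whose coefficient matrix has rank at most $k$ is a sum of $k$ decomposable forms, so its $(k+1)$st power is zero. In the first case above, this gives $\Lambda^a=0$. In the second case, it applies to each of
\[
\theta_1=\Omega_{12},\qquad\theta_2=\Omega_{21},\qquad
\theta_3=\bmat{1&1}\Omega\bmat{1\\-1}.
\]
Since $\Delta=(\theta_1-\theta_2+\theta_3)^2+4\theta_1\theta_2$ and $2b>3k$, every monomial of $\Delta^b$ contains some $\theta_j^{k+1}$. Hence $\Delta^b=0$. In both cases the restriction of $\omega$ vanishes at the chosen point, which was arbitrary.

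\paragraph{Step 3: $\mathcal{I}=0$.}
The set $Z$ is cut out by $m$ linear equations, each a section of the line bundle with class $h$. Its dimension may exceed $r$, so we intersect one equation at a time. Let $Y\subseteq\cP$ be irreducible and let $\ell$ be one of the equations. Then $h\cap[Y]$ is represented by a cycle in $Y\cap\{\ell=0\}$: take the divisor of $\ell$ if $\ell$ is not identically zero on $Y$, and any representative in $Y$ otherwise. After $m$ steps, $h^m\cap[\cP]$ is represented by a cycle $\sum_jn_jZ_j$, where each $Z_j\subseteq Z$ is irreducible of dimension $r$. By Step~2, $\omega$ vanishes on the smooth locus of each $Z_j$. Therefore
\[
\mathcal{I}=\sum_jn_j\int_{Z_j}\omega=0.
\]

\paragraph{Step 4: $\mathcal{I}\ne0$.}
Let $s_1,s_2$ and $t_1,t_2$ be the Chern roots of $U^*$ and $V^*$. The class of $\omega$ is
\[
F(s,t)=(s_1+s_2-t_1-t_2)^a(s_1-s_2)^{2b}.
\]
The pushforward of $h^m$ to the base is the Segre class of $U\otimes V$ of degree $m-3$. This is the part of that degree in $\prod_{i,j}(1-s_i-t_j)^{-1}$. For a symmetric polynomial $f$, integration over a Grassmannian is given by~\cite{martin}
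\[
\int_{\Gr(2,d)}f(s_1,s_2)=-\frac12\Res_{s=0}\frac{(s_1-s_2)^2f(s_1,s_2)}{(s_1s_2)^d},
\]
where the residue is taken in both variables. Combining these formulas,
\[
\mathcal{I}=\frac14\Res_{s=0}\ \frac{(s_1-s_2)^2}{(s_1s_2)^d}\ \Res_{t=0}\frac{(t_1-t_2)^2F(s,t)}{(t_1t_2)^d\prod_{i,j}(1-s_i-t_j)}.
\]
Fix small $s_1\ne s_2$. By~\eqref{eq:degrees}, the inner function is $O(|t_j|^{-2})$ at infinity in each $t_j$. So its residue at $t_j=0$ is minus the sum of its residues at $1-s_1$ and $1-s_2$. The factor $(t_1-t_2)^2$ removes the terms with $t_1=t_2$. Each of the two remaining terms equals
\[
-\frac{F(s_1,s_2,1-s_1,1-s_2)}{(1-s_1)^d(1-s_2)^d}.
\]
It follows that
\[
\mathcal{I}=-2^{a-1}\Res_{s=0}\frac{(s_1-s_2)^{2b+2}(s_1+s_2-1)^a}{\bigl(s_1(1-s_1)\,s_2(1-s_2)\bigr)^d}.
\]
Again by~\eqref{eq:degrees}, this function is $O(|s_j|^{-2})$ at infinity in each $s_j$. We may thus replace each small circle around $0$ by the line $s_j=\frac12+ix_j$, $x_j\in\R$. The result is
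\[
\mathcal{I}=\frac{2^{a-1}\,i^{\,r}}{4\pi^2}\iint_{\R^2}
\frac{(x_1-x_2)^{2b+2}(x_1+x_2)^a}{(\frac14+x_1^2)^d(\frac14+x_2^2)^d}\,dx_1\,dx_2.
\]
Since $a$ is even, the integrand is positive almost everywhere, and so $\mathcal{I}\ne0$. This contradicts Step~3. Hence $m\ge4d-4-r\ge4d-4-8\sqrt{2d}$.\qed

\end{document}
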